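# Online Set Cover with Set Requests: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online set cover with set requests, each arriving request is a set of resources, to be covered by facilities that have opening costs and capacities. Bhawalkar, Gollapudi, and Panigrahi gave a randomized algorithm with polylogarithmic ratios for cost and congestion. We give a short, self-contained proof of their theorem in their model: a feasible cost budget and the number $k$ of requests are known, and the adversary is oblivious. Our polynomial-time algorithm solves one convex program per request, packs the solution into copies of the facilities, and samples the copies. For $m$ facilities and $n$ resources, both ratios are $O(\log m\log(kn))$ in expectation, which improves the original bounds. A variant that knows only the budget achieves $O(\log m\log(mn))$.

**Keywords and phrases** Online Algorithms, Set Cover, Regularization, Randomized Rounding

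## 1 Introduction

Many online allocation problems ask both which resources to buy and how to spread demand over them. The first question is modeled by online set cover [1], and the second by online load balancing [2, 3]. Bhawalkar, Gollapudi, and Panigrahi [4] studied a problem that contains both, motivated by distributed computing, facility planning, and subscription markets. This paper gives a simpler proof of their main theorem.

In their Cover-SetReq problem, a universe $U$ of $n$ *resources* and a collection of *facilities* $S_1,\dots,S_m\subseteq U$ are known in advance. Facility $S_j$ has a cost $c_j\ge0$ and a positive integer capacity $t_j$. Requests $R_1,\dots,R_k\subseteq U$ arrive one at a time, and each must be irrevocably assigned to facilities whose union contains it. A facility is *opened*, and its cost paid, when it receives its first request. Its *congestion* is the number of requests it receives divided by its capacity.

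As in [4], the algorithm is given $k$ and a budget $\mathbf C>0$, with the promise that some solution OPT has cost at most $\mathbf C$ and congestion at most 1. The requests do not depend on the algorithm's random choices. The algorithm has competitive ratio $(\alpha,\beta)$ if it always serves every request, its expected cost is at most $\alpha\mathbf C$, and its expected maximum congestion is at most $\beta$. Logarithms in asymptotic bounds are taken to be at least 1.

Theorem 1 of [4] gives a polynomial-time algorithm with
$$\alpha=O(\log(mn)\log(kmn)),\qquad \beta=O(\log n\,(\log m+\log\log n)\log(kmn)).$$
The following theorem implies both bounds.

▶ **Theorem 1.** *Given $\mathbf C$ and $k$, there is a randomized polynomial-time online algorithm for* Cover-SetReq *whose competitive ratio against an oblivious adversary satisfies $\alpha,\beta=O(\log m\log(kn))$.*

Logarithmic losses are needed in both objectives. For polynomial-time algorithms, the cost inherits the $\Omega(\log m\log n)$ lower bound for online set cover, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [11]. The congestion inherits the $\Omega(\log m)$ lower bound for restricted assignment [3].

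The proof in [4] makes many small multiplicative updates along resource-specific orderings of the facilities, and counts these updates in several categories. Buchbinder, Chen, Gupta, Nagarajan, and Naor [5, Theorem 3.21] gave a more modular treatment, using a general primal-dual framework for convex objectives followed by correlated rounding. They obtain $O(\log^2m\log(kmn))$ for both ratios, which does not recover the cost bound of [4]. The proof below needs no update counting, dual solution, or concentration inequality. Its only outside ingredient is that an optimal vertex of a rational linear program over a polytope can be found in polynomial time [12].

**Techniques.** Each facility posts a price with two terms. One grows exponentially with its load. The other is logarithmic, and applies only when a request takes a larger fraction of the facility than has been opened so far. We choose a fractional cover that is cheapest at the prices it induces itself, and compare its payment with that of OPT. Summing this one inequality over the requests bounds both cost and congestion.

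To round, we make many copies of each facility, each with the original capacity. A request occupies a number of copies proportional to its fractional assignment, chosen by first fit. Only a sparse random sample of the copies is actually used. No copy is ever overfilled, so bounding congestion amounts to counting sampled copies.

Several ingredients come from earlier work. The exponential price is due to Aspnes et al. [2]. The logarithmic price is the derivative of a one-sided form of the entropic regularizer of Buchbinder, Chen, and Naor [6], who also solve one convex program per step. The direct comparison with OPT is close to the set cover analysis in [7]. Running maxima of fractional covers also appear in the nonconstructive approach of Kesselheim et al. [10]. Charging $c_j/t_j$ per unit of load goes back to Jain and Vazirani [9], and is used for soft capacities in [4]. Our pre-processing and repair steps are adapted from [4]. The contribution here is the combination of the two prices in one inequality, together with the first-fit rounding.

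**Roadmap.** Section 2 states the algorithm. Section 3 analyzes the fractional solution, and Section 4 analyzes the rounding and completes the proof. Appendix A, which is not needed for Theorem 1, removes the dependence on $k$ and so answers a question from [4].

## 2 Description of the Algorithm

After pre-processing, the algorithm handles each request by computing a fractional cover and immediately rounding it.

**The Offline Pre-processing Phase.** Delete the facilities that cost more than $\mathbf C$, none of which OPT uses, and let $m$ count those that remain. Divide all costs by $\mathbf C$, and raise any cost below $1/m$ to $1/m$. Writing $j\in\mathrm{OPT}$ when OPT opens $S_j$, we now have
$$\frac1m\le c_j\le1\quad\text{for all }j,\qquad\qquad \sum_{j\in\mathrm{OPT}}c_j\le2. \tag{1}$$
A solution of cost $\alpha$ in the new instance costs at most $\alpha\mathbf C$ in the original one.

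**Online Updates to the Fractional Solution.** The fractional covers of $R_i$ form the polytope
$$P_i=\Big\{z\in[0,1]^m:\ \sum_{j:\,u\in S_j}z_j\ge1\ \text{ for all }u\in R_i\Big\}.$$
Each facility has an *opened fraction*, initially $x_j^{(0)}=1/m$, and a *weight*, initially $w_j^{(0)}=1$. When $R_i$ arrives, the price of $S_j$ at level $s\in[0,1]$ is
$$\pi_{ij}(s)=c_j\left(\frac{w_j^{(i-1)}}{t_j}+\ln\frac{\max\{s,\,x_j^{(i-1)}\}}{x_j^{(i-1)}}\right).$$
We allow a numerical error of $\delta_i=1/(i(i+1))$ on request $R_i$. Note that $\sum_i\delta_i\le1$.

---

**Algorithm 1** Covering $R_i$ fractionally

1. Find $y_i=(y_{i1},\dots,y_{im})\in P_i$ such that the prices $p_{ij}=\pi_{ij}(y_{ij})$ satisfy
$$\sum_jp_{ij}\,y_{ij}\ \le\ \sum_jp_{ij}\,z_j+\delta_i\qquad\text{for all }z\in P_i. \tag{2}$$
2. For every $j$, set $x_j^{(i)}=\max\{y_{ij},x_j^{(i-1)}\}$ and $w_j^{(i)}=w_j^{(i-1)}\big(1+\frac{y_{ij}}{2t_j}\big)$.

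---

Such a $y_i$ exists, because (2) without the error term is the first-order optimality condition for minimizing the differentiable convex function
$$F_i(z)=\sum_j\int_0^{z_j}\pi_{ij}(s)\,ds$$
over $P_i$. Lemma 4 shows how to find one efficiently.

**Online Randomized Rounding.** Let $\lambda=1+\lceil\ln(kn)\rceil$. Give each facility $S_j$ a list of *copies* numbered $1,2,\dots$. A copy is *full* once $t_j$ requests occupy it. Split each list into consecutive blocks of $m$ copies. Independently in each block, declare one uniformly random copy *live*.

---

**Algorithm 2** Serving $R_i$

1. For every $j$, let $R_i$ occupy the $\lfloor\lambda m\,y_{ij}\rfloor$ lowest-numbered copies of $S_j$ that are not full.
2. Assign $R_i$ to every facility of which it occupies a live copy.
3. Call $(i,u)$ *missed* if $u\in R_i$ belongs to no facility chosen in Step 2. *Repair* each missed pair by assigning $R_i$ to any facility containing $u$.

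---

Step 3 ensures that every request is served. Neither Algorithm 1 nor Step 1 of Algorithm 2 looks at which copies are live. Hence the copies that a request occupies are determined by the input alone.

## 3 Analysis of the Fractional Algorithm

Write $x_j=x_j^{(k)}\le1$ and $w_j=w_j^{(k)}\ge1$ for the final values. Let $L_j=\sum_iy_{ij}/t_j$ be the fractional congestion of $S_j$. Set
$$K=4+2\ln m,\qquad \Lambda=4\ln(1+mK).$$
Both are $O(\log m)$. The first lemma controls the two objectives together.

▶ **Lemma 2.** $\sum_jc_j\,(x_j+w_j-1)\le K$.

**Proof.** By the definition of $x_j^{(i)}$,
$$p_{ij}=c_j\left(\frac{w_j^{(i-1)}}{t_j}+\ln\frac{x_j^{(i)}}{x_j^{(i-1)}}\right).$$
In (2), let $z$ indicate the facilities that OPT uses for $R_i$, and sum over $i$.

On the left side,
$$p_{ij}\,y_{ij}\ \ge\ 2c_j\big(w_j^{(i)}-w_j^{(i-1)}\big)+c_j\big(x_j^{(i)}-x_j^{(i-1)}\big).$$
The first term is exactly the weight update. For the second, either $x_j^{(i)}=x_j^{(i-1)}$, or $y_{ij}=x_j^{(i)}$ and we use $a\ln(a/b)\ge a-b$. Both terms telescope.

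On the right side, each $j\in\mathrm{OPT}$ appears for at most $t_j$ requests. Weights never decrease, so its weight terms total at most $c_jw_j$. Its logarithmic terms are nonnegative, and over all requests they total $c_j\ln(mx_j)\le c_j\ln m$. Therefore, using (1),
$$\sum_jc_j\Big(2(w_j-1)+x_j-\frac1m\Big)\ \le\ 1+\sum_{j\in\mathrm{OPT}}c_j(w_j+\ln m)\ \le\ 1+\sum_jc_j(w_j-1)+2(1+\ln m).$$
Subtract $\sum_jc_j(w_j-1)$ from both sides and use $\sum_jc_j/m\le1$. ◀

Next we translate weights into congestion.

▶ **Corollary 3.** $\sum_jc_j(x_j+L_j)\le2K$, *and* $L_j\le\Lambda$ *for every* $j$.

**Proof.** We have $w_j=\prod_i\big(1+\frac{y_{ij}}{2t_j}\big)\ge1+L_j/2$, which gives the first claim. Since $1+a\ge e^{a/2}$ on $[0,1]$, we also have $w_j\ge e^{L_j/4}$. Lemma 2 and $c_j\ge1/m$ give $w_j\le1+mK$, and the second claim follows. ◀

**Running Time.** A routine application of the Frank–Wolfe method [8] makes Algorithm 1 efficient.

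▶ **Lemma 4.** *A rational point $y_i\in P_i$ satisfying (2) can be found in polynomial time.*

**Proof.** Drop the index $i$, and put $g(y,z)=\langle\nabla F(y),y-z\rangle$. Condition (2) says that $g(y,z)\le\delta$ for all $z\in P$. Each price function is $m$-Lipschitz, since costs are at most 1 and opened fractions are at least $1/m$. Hence, for $y,z\in P$ and $\eta\in[0,1]$,
$$F(y+\eta(z-y))\le F(y)-\eta\,g(y,z)+m^2\eta^2/2 .$$

Start at a vertex $y$ that minimizes $\sum_j\pi_j(0)y_j$. On $P$, the function $F$ exceeds this linear function by between $0$ and $m\ln m$. So initially $F(y)-\min_PF\le m\ln m$.

In each step, compute $\nabla F(y)$ to within $\delta/(4m)$ per coordinate. This estimates $g(y,\cdot)$ on $P$ to within $\delta/4$. Find a vertex $z$ maximizing the estimate by linear programming. If the maximum is at most $3\delta/4$, then (2) holds and we stop. Otherwise $g(y,z)>\delta/2$, and moving to $y+\eta(z-y)$ with $\eta=\delta/(2m^2)$ lowers $F$ by at least $\delta^2/(8m^2)$.

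There are thus at most $8m^3\delta^{-2}\ln m$ moves. Each adds only $\mathrm{poly}(m,\log(1/\delta))$ bits to the description of $y$, because the constraints of $P$ have 0/1 data. ◀

## 4 Analysis of Online Randomized Rounding

We first show that first fit uses few copies.

▶ **Lemma 5.** *Every occupied copy of $S_j$ has number at most $\lambda m(x_j+L_j)$.*

**Proof.** At any time, at most $\sum_i\lambda m\,y_{ij}/t_j=\lambda mL_j$ copies of $S_j$ are full. A request skips only full copies, and it occupies at most $\lambda m\,x_j$ others. ◀

In particular, only the first $\lambda m(1+\Lambda)$ copies of a facility matter, so Algorithm 2 runs in polynomial time. The next lemma shows that repairs are rare.

▶ **Lemma 6.** *For any request $R_i$ and fixed set $J\subseteq\{1,\dots,m\}$, the probability that Step 2 assigns $R_i$ to no facility in $J$ is at most $\exp\big(1-\lambda\sum_{j\in J}y_{ij}\big)$.*

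**Proof.** Let $B$ range over the blocks of the facilities in $J$, and let $q_B$ be the number of copies in $B$ that $R_i$ occupies. By independence, the probability equals
$$\prod_B\Big(1-\frac{q_B}m\Big)\le\exp\Big(-\frac1m\sum_Bq_B\Big).$$
Finally, $\sum_Bq_B=\sum_{j\in J}\lfloor\lambda m\,y_{ij}\rfloor\ge\lambda m\sum_{j\in J}y_{ij}-m$. ◀

**Proof of Theorem 1.** Consider the assignments made in Step 2. Each copy is live with probability $1/m$. By Lemma 5, Step 2 ever uses $S_j$ with probability at most $\lambda(x_j+L_j)$. By Corollary 3, the facilities it uses have expected total cost at most $2\lambda K$.

The occupied copies of $S_j$ lie in at most $\lambda(1+\Lambda)+1$ blocks. Each block has one live copy, which holds at most $t_j$ requests. So Step 2 always causes congestion at most $\lambda(1+\Lambda)+1$.

Now apply Lemma 6 with $J=\{j:u\in S_j\}$. Each pair $(i,u)$ is missed with probability at most $e^{1-\lambda}\le1/(kn)$, so the expected number of repairs is at most 1. A repair adds at most 1 to the cost and at most 1 to the maximum congestion. We may therefore take
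$$\alpha=2\lambda K+1,\qquad\beta=\lambda(1+\Lambda)+2,$$
and both are $O(\log m\log(kn))$. ◀

## 5 Conclusion and Future Work

One price inequality and a first-fit packing suffice to prove the main theorem of [4], with better bounds. The fractional congestion is only $O(\log m)$. It would be interesting to know whether a polynomial-time integral algorithm can avoid part of the rounding loss in congestion while keeping the cost polylogarithmic.

We have used the budget $\mathbf C$ throughout, as the definition of competitive ratio in [4] does. That paper motivates the budget by a doubling argument, but with hard capacities it cannot be dropped. Take unit capacities, a facility $S_0=\{u_1,\dots,u_k\}$ of cost 1, facilities $S_i=\{u_i\}$ of cost $(4\alpha)^i$ with $\alpha\ge1$, and requests $R_i=\{u_i\}$. If all requests after $R_i$ are replaced by empty ones, the optimum is at most $2(4\alpha)^{i-1}$. An algorithm that has no budget and is $\alpha$-competitive in cost therefore assigns $R_i$ to $S_i$ with probability at most $1/2$. Its expected congestion on $S_0$ is then at least $k/2$.

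## A Removing the dependence on the number of requests

Bhawalkar, Gollapudi, and Panigrahi [4, Section 5] ask whether the competitive ratio must depend on $k$. Our proof uses $k$ only to make the total number of repairs small. Many more repairs can be tolerated if they go to facilities of large capacity.

▶ **Theorem 7.** *Given $\mathbf C$ but not $k$, there is a randomized polynomial-time online algorithm for* Cover-SetReq *whose competitive ratio against an oblivious adversary satisfies $\alpha,\beta=O(\log m\log(mn))$.*

**Proof.** We change $\lambda$ and the repair rule. Set
$$\lambda=2+2\lceil\ln(2m^2n\Lambda)\rceil=O(\log(mn)),\qquad \varepsilon=e^{1-\lambda/2}\le\frac1{2m^2n\Lambda}.$$

For $u\in R_i$, list the facilities containing $u$ in order of increasing capacity. Let $\tau(i,u)$ be the capacity of the facility at which the partial sum of the $y_{ij}$ first reaches $1/2$. This value depends only on the input. Among the listed facilities, those of capacity at most $\tau(i,u)$ have total $y_i$-value at least $1/2$, and so do those of capacity at least $\tau(i,u)$.

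Let $J(u,\tau)=\{j:u\in S_j,\ t_j\ge\tau\}$. Repair the missed pairs one at a time. For $(i,u)$, use a facility in $J(u,\tau(i,u))$, choosing one that is already open if possible.

The bounds on Step 2 in Section 4 hold for this $\lambda$ as well. It remains to show that repairs add at most 1, in expectation, to each objective.

*Cost.* At most $mn$ pairs $(u,\tau)$ occur. All repairs associated with one pair open at most one facility in total. They open none if the first request $R_i$ with $\tau(i,u)=\tau$ is assigned in Step 2 to a facility in $J(u,\tau)$. By Lemma 6, this fails with probability at most $\varepsilon$. The expected cost of repairs is thus at most $mn\varepsilon\le1$.

*Congestion.* Fix $j$ and $u$. A repair of $(i,u)$ can use $S_j$ only if $\tau(i,u)\le t_j$. Each such request places $y_i$-value at least $1/2$ on facilities of capacity at most $t_j$. By Corollary 3, those facilities receive total value at most $m\Lambda t_j$ over all requests. So there are at most $2m\Lambda t_j$ such requests.

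For each of them, $(i,u)$ is missed with probability at most $\varepsilon$ by Lemma 6. Summing over $u$, repairs add at most $2mn\Lambda\varepsilon$ to the expected congestion of $S_j$. Summing over $j$, they add at most $2m^2n\Lambda\varepsilon\le1$ to the expected maximum congestion. ◀
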